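# The Price of Qualitative Decision with Sugeno Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper measures how much expected utility is lost by obeying the qualitative decision axioms of Dubois, Prade and Sabbadin, that is, by ranking acts with a Sugeno integral. Suppose that a uniformly random act is offered against a uniformly random sure consequence. The best qualitative decision-maker then keeps at least three quarters of the gain of an expected utility maximizer, whatever the number of states and their probabilities. Equivalently, the mean squared difference between the Sugeno and Lebesgue integrals with respect to the same probability is at most a quarter of the variance of the latter. Equality holds only for two equally likely states. For choices among random acts, with many states and no dominant one, the best fraction of the gain tends to $\sqrt3/2$, and the best rate of agreement with expected utility tends to $5/6$. In this limit, dropping either restricted dominance axiom removes the loss, while strengthening either one, as possibilistic utilities do, forfeits the whole gain.

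## 1 INTRODUCTION

Expected utility evaluates an act by an average [Savage 1954]. In Artificial Intelligence, criteria have been sought that need only an ordered scale. [Dubois, Prade, & Sabbadin 1998] showed that two restricted dominance axioms, used in place of the sure thing principle, lead to a Sugeno integral. They stressed that this integral is a median, and proposed it as the ordinal substitute for the average.

How good is the substitute? Suppose that probabilities and utilities do exist, and that an agent obeying the qualitative axioms is to be designed for a population of decision problems. The expected utility that the best such agent gives up is the price of the axioms.

Several earlier results bear on this question. [Sugeno 1974] proved that his integral differs from the expectation by at most $1/4$ on $[0,1]$-valued functions, and [Bolaños, de Campos, & González 1989] extended this worst-case bound to Choquet integrals. [Marichal 2008] computed the distribution and moments of a Sugeno integral of independent variables, and [Grabisch & Raufaste 2008] compared the Sugeno and Choquet integrals empirically. [Fargier & Sabbadin 2005] went in the opposite direction, choosing probabilities and utilities so as to refine a given possibilistic criterion.

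The closest work comes from voting theory, where Sugeno integrals occur as the strategy-proof rules of [Moulin 1980]. The median with evenly spaced phantom votes is optimal among such rules for quadratic loss, both against adversarial distributions [Caragiannis, Procaccia, & Shah 2016] and under the uniform prior [Jennings et al. 2021]. The latter paper also considers weighted voters. So the identity of the best rule, recalled in Proposition 1, is essentially known.

In this paper we determine how good that rule is. We compute its error exactly (Theorem 1) and prove a sharp bound valid for every probability on every finite state space (Theorem 2). We then find the limiting optimum, over all preferences satisfying the axioms, when uncertain acts are compared with each other (Theorem 3). The constant $\sqrt3/2$ is familiar as the limiting correlation between the mean and the median of a uniform sample, by a calculation going back to Laplace [Stigler 1973]. What is new, to our knowledge, is that it is a guarantee for all weights and all numbers of states, and that no Sugeno integral can improve on it in the limit. We begin by recalling the axioms.

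## 2 THE AXIOMATICS OF QUALITATIVE UTILITY

Let $S=\{1,\dots,n\}$ be the set of states. Consequences are identified with their numerical utilities, and form a closed set $X\subseteq[0,1]$ containing $0$ and $1$. Acts are maps $f:S\to X$, and $y\in X$ also denotes a constant act. The symbols $\wedge$ and $\vee$ denote pointwise minimum and maximum.

All preferences considered here rank constant acts in their strict numerical order, so the non-triviality axiom **Sav 5** holds. The other axioms of [Dubois, Prade, & Sabbadin 1998] are as follows.

**Sav 1** The relation $\preceq$ is complete and transitive.

**WS 3** Raising a consequence that is constant on an event never makes an act worse.

**RCD** If $g\succ f$ and $y\succ f$, with $y$ constant, then $g\wedge y\succ f$.

**RDD** If $f\succ g$ and $f\succ y$, with $y$ constant, then $f\succ g\vee y$.

**Definition 1** *Sugeno preference:* a preference represented by

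$$u(f)=\max_{\emptyset\ne A\subseteq S}\ \min\Big(\sigma(A),\ \min_{j\in A}\mu(f(j))\Big),\tag{1}$$

where $\mu:X\to\mathbb R$ is strictly increasing and $\sigma:2^S\to\mathbb R$ is monotone, with $\sigma(\emptyset)=\mu(0)$ and $\sigma(S)=\mu(1)$.

For finite $X$, these are exactly the preferences satisfying the axioms [Dubois, Prade, & Sabbadin 1998, Section 3 and Theorem 1]. The same then holds for infinite $X$. Indeed, take the indifference classes as the scale, and let $\sigma(A)$ be the class of the indicator of $A$. Each instance of (1) involves finitely many consequences, and so follows from the finite case. The scale consists of a copy of $X$ and finitely many other points, so it embeds in $\mathbb R$.

From (1), for every real $\lambda$,

$$u(f)>\lambda\iff\sigma(\{j:\mu(f(j))>\lambda\})>\lambda,\tag{2}$$

and likewise with $\ge$ throughout. In particular, whether $f\succ y$ depends only on the event $F_y=\{j:f(j)>y\}$.

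Now fix a probability $p$ on $S$, with all $p_j>0$, and put

$$Z(f)=\sum_jp_jf(j),\qquad\omega=\sum_jp_j^2.$$

**Definition 2** *Random act:* an act whose consequences $f(1),\dots,f(n)$ are independent, with a common law $\nu$ of support $X$.

The probability $p$ describes uncertainty about the state, while $\nu$ describes the problems that the agent meets. The symbols $\mathbb P$, $\mathbb E$ and $\operatorname{Var}$ refer to the drawing of the problem. In Sections 3 and 4, $\nu$ is uniform on $[0,1]$, so that $\mathbb EZ=1/2$ and $\operatorname{Var}Z=\omega/12$.

## 3 DECISION-MAKING AGAINST A CONSTANT ACT

An agent holds a sure consequence $y$, uniform on $[0,1]$. She is offered an independent random act $f$, and accepts it if $f\succ y$. Without looking at $f$, the best she could do is to accept when $y<1/2$, which earns $1/8$ on average.

**Definition 3** *Gain and efficiency:* the gain of a preference is $\mathbb E[(Z(f)-y)\mathbf 1_{f\succ y}]-1/8$. Its efficiency is its gain divided by the gain of expected utility.

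Suppose that the agent accepts exactly when $y<u(f)$, where $u(f)\in[0,1]$. Integration over $y$ shows that her gain is $\frac12\big(\operatorname{Var}Z-\mathbb E(Z-u)^2\big)$. Her efficiency is therefore

$$1-\frac{\mathbb E(Z-u)^2}{\operatorname{Var}Z}.\tag{3}$$

Let $u_p$ be the Sugeno integral with $\mu(x)=x$ and $\sigma=p$.

**Proposition 1** (see [Jennings et al. 2021]) *For every fixed $y\in(0,1)$, the preference represented by $u_p$ maximizes $\mathbb E[(Z-y)\mathbf 1_{f\succ y}]$ among Sugeno preferences. The maximum is $\frac12\mathbb E(p(F_y)-y)^+$.*

**Proof.** Given $F_y$, a consequence has mean $(1+y)/2$ on $F_y$ and $y/2$ elsewhere. Hence

$$\mathbb E[Z\mid F_y]-y=\tfrac12\,(p(F_y)-y).\tag{4}$$

The best decision based on $F_y$ is thus to accept when $p(F_y)>y$. By (2), this is what $u_p$ does. □

Write $\Delta=\mathbb E(Z-u_p)^2$. Comparing the two expressions for the gain of $u_p$ gives

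$$\Delta=\frac14+\frac\omega{12}-I,\qquad I=\int_0^1\mathbb E(p(F_y)-y)^+\,dy.\tag{5}$$

Being a median, $u_p(f)$ is either a consequence of $f$ or the probability of an event. The error $\Delta$ turns out to be governed by how often the second case occurs. For $J\subseteq S$, set

$$h_J=\int_0^\infty e^{-t}\prod_{i\notin J}(1-p_it)\,dt,\qquad m_J=\int_0^\infty te^{-t}\prod_{i\notin J}(1-p_it)\,dt.$$

We write $h$ for $h_\emptyset$, and omit braces in subscripts.

**Theorem 1** *Exact error: the probability that $u_p(f)$ is not a consequence of $f$ equals $h$, and*

$$\Delta=\frac h2\operatorname{Var}Z-\frac C{12},\qquad\text{where}\quad C=\sum_{j<k}p_jp_k(p_j-p_k)^2\,m_{jk}.$$

**Proof.** We use a finite-difference calculation of the kind underlying the Abel identities of [Hurwitz 1902]. For $K\subseteq S$, let

$$w_K=(-1)^{|K|}\,|K|!\prod_{j\in K}p_j.$$

Expanding the products gives $h=\sum_Kw_K$ and $h_j=\sum_{K\not\ni j}w_K$. Let $\theta_1,\dots,\theta_n$ be independent and uniform on $[0,1]$. Applying the fundamental theorem of calculus $|K|$ times to a polynomial $\psi$ gives

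$$\sum_{B\subseteq K}(-1)^{|K\setminus B|}\psi(1-p(B))=\frac{w_K}{|K|!}\ \mathbb E\,\psi^{(|K|)}\Big(1-\sum_{j\in K}p_j\theta_j\Big).\tag{6}$$

We also have

$$\mathbb P(S\setminus F_y=B)=y^{|B|}(1-y)^{n-|B|}=\sum_{K\supseteq B}(-1)^{|K\setminus B|}y^{|K|}.\tag{7}$$

**Step 1.** Almost surely, no consequence of $f$ equals the probability of an event, and $0<u_p(f)<1$. If $u_p(f)$ is not a consequence of $f$, then $F_y$ is constant near $y=u_p(f)$, and (2) forces $p(F_y)=y$ at that point. Conversely, $p(F_y)=y$ implies $u_p(f)=y$, again by (2).

Up to a null set, the event in the theorem is therefore the disjoint union, over $B\subseteq S$, of the events $\{S\setminus F_{1-p(B)}=B\}$. By (7), and (6) with $\psi(t)=t^{|K|}$, its probability is $\sum_Kw_K=h$.

**Step 2.** For $0\le t\le1$,

$$\int_0^1y^k(t-y)^+\,dy=\frac{t^{k+2}}{(k+1)(k+2)},$$

a polynomial whose $k$-th derivative is $k!\,t^2/2$. Put $c_K=\sum_{j\notin K}p_j$ and $d_K=\sum_{j\notin K}p_j^2$. By (7) and (6),

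$$2I=\sum_Kw_K\,\mathbb E\Big(1-\sum_{j\in K}p_j\theta_j\Big)^2=\sum_Kw_K\Big(\frac{(1+c_K)^2}4+\frac{\omega-d_K}{12}\Big).$$

**Step 3.** For $j\notin K$ we have $p_jw_K=-w_{K\cup\{j\}}/(|K|+1)$. Using this once gives

$$\sum_jp_jh_j=\sum_Kw_Kc_K=-\sum_{|K|\ge1}w_K=1-h.\tag{8}$$

Using it twice gives

$$\sum_Kw_K(c_K^2-d_K)=\sum_{|K|\ge2}w_K=h,$$

because the terms $w_K$ with $|K|\le1$ sum to zero. Let $D=\sum_Kw_Kd_K=\sum_jp_j^2h_j$. Step 2 now reads

$$2I=\frac{2+D}4+\frac{\omega h-D}{12},$$

and (5) becomes $12\Delta=\omega-D-\omega h/2$.

**Step 4.** The definitions give $h_j-h_k=(p_j-p_k)m_{jk}$. Hence, by (8),

$$D-\omega(1-h)=\sum_{j,k}p_jp_k(p_j-p_k)h_j=\sum_{j<k}p_jp_k(p_j-p_k)(h_j-h_k)=C.$$

Therefore $12\Delta=\omega h/2-C$. □

For two states, the theorem gives $\Delta=p_1^2p_2^2/6$. For equally likely states, $C=0$ and the efficiency is exactly $1-h/2$. Its values for $n=1,2,3,4$ are $1$, $3/4$, $7/9$ and $49/64$, so it is not monotone in the number of states.

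## 4 THE THREE-QUARTERS BOUND

The aim of this section is to show that $h\le1/2$ and $C\ge0$. The difficulty is that the integrands change sign, and some of the $m_{jk}$ may be negative. Three lemmas are needed. The first is a classical device of Chebyshev and [Hoeffding 1956].

**Lemma 1** *Let $\Psi$ be a symmetric polynomial of degree at most one in each variable. On a nonempty set $\{q\in[0,b]^N:\sum q_i=r\}$, it attains its minimum at a point whose coordinates other than $0$ and $b$ are all equal.*

**Proof.** Among the minimizers, take one maximizing $\sum q_i^2$. Suppose that $q_i\ne q_j$ both lie in $(0,b)$. With $q_i+q_j$ and the other coordinates fixed, $\Psi$ is affine in $q_iq_j$. This product can be moved in both directions, so $\Psi$ is constant in it. Moving $q_i$ and $q_j$ apart contradicts the choice of the minimizer. □

**Lemma 2** *Let $N\ge3$ be odd, $a\in\{1,2\}$ and $0<x\le1/(aN)$. Then $\int_0^\infty t^ae^{-t}(1-xt)^N\,dt>0$.*

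**Proof.** Substitute $z=|1-xt|$ on each side of $t=1/x$. Up to a positive factor, the integral is

$$\int_0^1z^N(1-z)^ae^{z/x}\,dz-\int_0^\infty z^N(1+z)^ae^{-z/x}\,dz.$$

Since $1/x\ge aN$, this is at least $J_a^+-J_a^-$, where

$$J_a^+=\int_0^1z^N\big((1-z)e^{Nz}\big)^adz,\qquad J_a^-=\int_0^\infty z^N\big((1+z)e^{-Nz}\big)^adz.$$

As $(1+z)e^{-Nz}\le1$, we have

$$J_2^-\le J_1^-=\frac{N!}{N^{N+1}}\Big(2+\frac1N\Big)\le\frac{14}{81}<\frac13.$$

The density $(N+1)(N+2)z^N(1-z)$ on $[0,1]$ has mean $(N+1)/(N+3)\ge2/3$. By Jensen's inequality,

$$J_1^+\ge\frac{e^{2N/3}}{(N+1)(N+2)}\ge\frac{e^2}{20}>\frac13.$$

Finally, the Cauchy–Schwarz inequality gives $J_2^+\ge(N+1)(J_1^+)^2>1/3$. □

**Lemma 3** *Let $q$ be a finite list of nonnegative numbers with sum $r\le1$, and let $m(q)=\int_0^\infty te^{-t}\prod_i(1-q_it)\,dt$. Then:*

*(a) $m(q)\ge1-2r$;*

*(b) if $r>1/2$ and all $q_i\le1/2$, then $m(q)>0$.*

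*In particular, $m(q)\ge0$ whenever all $q_i\le1/2$.*

**Proof.** We start with (b). By Lemma 1, we may assume that the nonzero entries are $\ell$ copies of $1/2$ and $N$ copies of some $x\in(0,1/2)$.

- If $\ell=2$, then $N=0$ and the product is a square.
- If $\ell=0$, then $N\ge2$ and $x\le1/N$. For even $N$ the product is a square. For odd $N$, Lemma 2 applies with $a=1$.
- If $\ell=1$, then $N\ge1$ and $x\le1/(2N)$. Since $t(1-t/2)e^{-t}$ is the derivative of $t^2e^{-t}/2$, integration by parts gives
$$m(q)=\frac{Nx}2\int_0^\infty t^2e^{-t}(1-xt)^{N-1}\,dt.$$
This integral is positive for odd $N$. For $N=2$ it equals $2-6x>0$. For even $N\ge4$ it is positive by Lemma 2 with $a=2$.

For (a), suppose first that $r\le1/2$. Write $m(q)=\sum_k(-1)^k(k+1)!\,e_k$, where the $e_k$ are the elementary symmetric polynomials of $q$. Since $(k+1)e_{k+1}\le re_k$, the terms are nonincreasing in absolute value. Hence $m(q)\ge1-2r$.

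If $r>1/2$, Lemma 1 with $b=r$ reduces the claim to $N$ equal nonzero entries. For $N=1$ it is an equality, and for $N\ge2$ it follows from (b). □

We can now prove the main result.

**Theorem 2** *Three-quarters bound: for every $n$ and every $p$,*

$$\mathbb E(Z-u_p)^2\le\tfrac14\operatorname{Var}Z,$$

*with equality if and only if $p=(\frac12,\frac12)$. The greatest efficiency of a Sugeno preference lies between $\frac34$ and $\frac34+5\max_jp_j$.*

**Proof.** Number the states so that $p_1\ge\dots\ge p_n$. If $n=1$, then $\Delta=0$, so assume $n\ge2$.

**Step 1.** We show that $h\le1/2$. Substituting $h_j=h+p_jm_j$ in (8) gives

$$1-2h=\sum_jp_j^2m_j.\tag{9}$$

If $p_1\le1/2$, then all $m_j\ge0$ by Lemma 3, so $h\le1/2$. If moreover $n\ge3$, then $1-p_n>1/2$, so $m_n>0$ and $h<1/2$.

For arbitrary $p$, apply Lemma 1 to $-h$ with $b=r=1$. The maximum of $h$ is attained at a uniform probability on some number $N$ of states. There $h=0$ if $N=1$, and $h\le1/2$ if $N\ge2$ by the case just treated.

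**Step 2.** We show that $C\ge0$. If $p_1\le1/2$, every term is nonnegative by Lemma 3.

Suppose that $p_1>1/2$, and let $C_{jk}=p_jp_k(p_j-p_k)^2m_{jk}$. Lemma 3(a) gives $m_{jk}\ge2(p_j+p_k)-1$. Fix $k\ge2$, so that $p_k<1/2$. Then $m_{1k}>2p_k$, and so

$$C_{1k}>p_k^2\big(\tfrac12-p_k\big)^2.$$

For $l>k$ we have $m_{kl}\ge-(1-2p_k)$ and $(p_k-p_l)^2\le p_k^2$. Also $\sum_{l>k}p_l\le\frac12-p_k$. Therefore

$$\sum_{l>k}C_{kl}\ge-2p_k^3\big(\tfrac12-p_k\big)^2\ge-p_k^2\big(\tfrac12-p_k\big)^2.$$

Adding the two bounds and summing over $k\ge2$ gives $C>0$.

**Step 3.** Theorem 1 now yields $\Delta\le\frac14\operatorname{Var}Z$. By Steps 1 and 2, the inequality is strict unless $n=2$ and $p_1=1/2$. In that case $\Delta=1/96$ and $\operatorname{Var}Z=1/24$.

**Step 4.** Since $|1-x|\le e^{x/2}$ for $x\ge0$, every $|m_J|$ is at most $\int_0^\infty te^{-t/2}dt=4$. Thus $h/2\ge1/4-\omega$ by (9), and

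$$C\le4\Big(\sum_jp_j^3-\omega^2\Big)\le4p_1\omega.$$

As $\omega\le p_1$, we obtain $\Delta/\operatorname{Var}Z=h/2-C/\omega\ge1/4-5p_1$. Proposition 1 and (3) complete the proof. □

The best affine prediction of $Z$ from $u_p$ has mean squared error at most $\Delta$. Since both are nondecreasing functions of independent variables, their correlation is nonnegative. This gives:

**Corollary 1** *For every $p$, the correlation between $u_p$ and $Z$ is at least $\sqrt3/2$.*

**Remark:** In voting terms, $f(j)$ is the ideal point of a voter of weight $p_j$. Since

$$\sum_jp_j(f(j)-u)^2=\sum_jp_j(f(j)-Z)^2+(Z-u)^2,$$

Theorem 1 gives the exact expected excess quadratic loss of the strategy-proof rule $u_p$ over the weighted mean. By Theorem 2, this excess is at most $\omega/48$.

## 5 FROM CONSTANT ACTS TO MENUS OF ACTS

Now let $\nu$ be arbitrary, so that finite sets of consequences are included. The agent is shown $M\ge2$ independent random acts, with $M$ fixed. She selects one that she likes best, breaking ties at random.

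**Definition 4** *Menu efficiency and agreement:* the menu efficiency is

$$\eta=\frac{\mathbb EZ(\text{selected act})-\mathbb EZ}{\mathbb E\max_{i\le M}Z(f_i)-\mathbb EZ}.$$

The agreement $\alpha$ is the probability, for $M=2$, that the selected act has strictly greater expected utility than the other.

Let $V$ have law $\nu$ and variance $\tau^2$. For an upward closed set $U\subseteq X$, put

$$\kappa(U)=\frac{\operatorname{Var}\mathbb E[V\mid\mathbf 1_U(V)]}{\tau^2},\qquad\kappa=\sup_U\kappa(U).$$

Thus $\kappa$ is the share of variance retained by the best division into two groups, as in [Cox 1957]. For the uniform law on $[0,1]$, we have $\kappa((c,1])=3c(1-c)$, so $\kappa=3/4$. For $\ell$ equally spaced, equally likely consequences, $\kappa(U)=3|U|(\ell-|U|)/(\ell^2-1)$, so again $\kappa=3/4$ when $\ell$ is odd.

Finally, let $\delta=\max_jp_j/\sqrt\omega$. It equals $n^{-1/2}$ for equally likely states.

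**Theorem 3** *Optimal choice from a menu: fix $\nu$ and $M$. As $\delta\to0$, the suprema over all Sugeno preferences satisfy*

$$\sup\eta\to\sqrt\kappa,\qquad\sup\alpha\to\frac12+\frac1\pi\arcsin\sqrt\kappa.$$

*For the uniform law on $[0,1]$, these limits are $\sqrt3/2$ and $5/6$, and $u_p$ attains both.*

**Proof.** The argument has four steps.

**Step 1.** We reduce both quantities to one joint law. Let $\zeta=(Z-\mathbb EZ)/(\tau\sqrt\omega)$. Let $G$ be the distribution function of $u(f)$, and define the randomized rank

$$R=(1-\theta)\,G(u(f)-)+\theta\,G(u(f)),$$

where $\theta$ is independent and uniform on $[0,1]$. Then $R$ is uniform, and the agent may be taken to select the act of greatest rank. With primes and indices denoting independent copies,

$$\eta=\frac{M\,\mathbb E[\zeta R^{M-1}]}{\mathbb E\max_{i\le M}\zeta_i},\qquad\alpha=2\,\mathbb P(R>R',\ \zeta>\zeta').\tag{10}$$

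Take any sequence of probabilities and preferences with $\delta\to0$. By Lindeberg's theorem, $\zeta$ tends in law to $\mathcal N(0,1)$, whose distribution function we denote by $\Phi$. Pass to a subsequence along which $(R,\zeta)$ converges in law, and let $H(t,z)$ be the limit of $\mathbb P(R>t,\zeta>z)$. Both expressions in (10) pass to the limit, because $\mathbb E\zeta^2=1$ and the limiting marginals are continuous.

For these marginals, both expressions are nondecreasing in $H$ (see [Tchen 1980]). For $\eta$, this follows from

$$\mathbb E[\zeta R^{M-1}]=\iint\big(H(t,z)-(1-t)(1-\Phi(z))\big)(M-1)t^{M-2}\,dt\,dz.$$

For $\alpha$, replace the two independent pairs one at a time, noting that an increase of $H$ raises both upper and lower quadrant probabilities.

Let $H_\kappa$ correspond to the pair $(\Phi(Y/\sqrt\kappa),\,Y+W)$, where $Y$ and $W$ are independent centered normal variables of variances $\kappa$ and $1-\kappa$. For this pair, (10) gives the two limits in the theorem, the second by Sheppard's formula for normal quadrant probabilities. Moreover,

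$$H_\kappa(t,z)=\int_t^1g\big(\sqrt\kappa\,\Phi^{-1}(v)\big)\,dv,\qquad g(x)=\mathbb P(x+W>z).\tag{11}$$

Since $g$ is nondecreasing, $H_\kappa$ is concave in $t$. For the upper bounds, it remains to prove $H\le H_\kappa$.

**Step 2.** Let $U$ be upward closed, let $\xi=(\mathbf 1_U(f(j)))_{j\in S}$, and let $\chi$ be a $\{0,1\}$-valued function of $\xi$. Both $U$ and $\chi$ may vary along the sequence. We claim that if $\mathbb E\chi\to1-t$, then

$$\limsup\mathbb E[\chi\mathbf 1_{\zeta>z}]\le H_\kappa(t,z).\tag{12}$$

Pass to a subsequence realizing the upper limit, along which $\kappa(U)\to\kappa'\le\kappa$. Put $\zeta^\circ=\mathbb E[\zeta\mid\xi]$. This is a sum of independent centered terms bounded by $\delta/\tau$, with total variance $\kappa(U)$. So it tends in law to $\mathcal N(0,\kappa')$.

Given $\xi$, the remainder $\zeta-\zeta^\circ$ is also a sum of independent centered terms bounded by $\delta/\tau$. Its conditional variance has mean $1-\kappa(U)$ and variance at most $\delta^2/\tau^4$. Its conditional characteristic function therefore tends in probability to that of $\mathcal N(0,1-\kappa')$.

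Along a further subsequence, $(\chi,\zeta^\circ,\zeta-\zeta^\circ)$ thus tends in law to a triple $(\chi_\infty,Y_0,W_0)$, where $W_0$ is $\mathcal N(0,1-\kappa')$ and independent of $(\chi_\infty,Y_0)$. Split $W_0$ into independent centered normal parts $W_1$ and $W$, of variances $\kappa-\kappa'$ and $1-\kappa$. Then $Y=Y_0+W_1$ is $\mathcal N(0,\kappa)$, and the left side of (12) equals $\mathbb E[\chi_\infty g(Y)]$. Among indicators of mean $1-t$, this is greatest for the indicator of the upper tail of $Y$. By (11), the claim follows.

**Step 3.** Fix $t\in(0,1)$, and let $\lambda$ be a $t$-quantile of $u(f)$. For some $\gamma\in[0,1]$, almost surely,

$$\mathbb P(R>t\mid f)=\gamma\,\mathbf 1_{u(f)\ge\lambda}+(1-\gamma)\,\mathbf 1_{u(f)>\lambda}.\tag{13}$$

By (2), each indicator has the form treated in Step 2. Pass to a subsequence along which $\gamma$ and the means of both indicators converge. Then (12) and the concavity of $H_\kappa$ give $H(t,z)\le H_\kappa(t,z)$.

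**Step 4.** We show that the bounds are reached. Fix $U$ with $0<\nu(U)<1$. Let $\mu(x)=x+2\cdot\mathbf 1_U(x)$, and let $\sigma(A)=1+p(A)$ for $A\ne\emptyset,S$. Then

$$u(f)=1+p(\{j:f(j)\in U\})$$

unless this set is $\emptyset$ or $S$. The exception has probability tending to zero, since $n\ge\delta^{-2}$. Outside it, $u$ is an increasing affine function of $\zeta^\circ$, so the limiting law is $H_{\kappa(U)}$. Taking the supremum over $U$ proves the first assertion.

Finally, let $\nu$ be uniform on $[0,1]$. For fixed real $x$, put $y=\frac12+x\tau\sqrt\omega$. This tends to $\frac12$, because $\sqrt\omega\le\delta$. By (2) and (4), $u_p(f)>y$ if and only if $\mathbb E[\zeta\mid F_y]>x$. The computation of Step 2 with $U=(y,1]$ now shows that

$$\Big(\frac{u_p-1/2}{\tau\sqrt\omega},\ \zeta\Big)\to(Y,\ Y+W)$$

in law, with $\kappa=3/4$. So the limiting law for $u_p$ is $H_{3/4}$. □

## 6 THE PRICE OF OPTIMISTIC AND PESSIMISTIC UTILITIES

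Allowing an arbitrary act in place of the constant $y$ turns **RDD** and **RCD** into the axioms **DD** and **CD** of [Dubois, Prade, & Sabbadin 1998]. Applied to indicators of events, **DD** gives $\sigma(A\cup B)=\max(\sigma(A),\sigma(B))$, and **CD** gives $\sigma(A\cap B)=\min(\sigma(A),\sigma(B))$. The resulting criteria are the optimistic and pessimistic possibilistic utilities. In the limit considered here, they do no better than choosing at random.

**Proposition 2** *Along any sequence of Sugeno preferences satisfying **DD** or **CD**, with $\delta\to0$, we have $\eta\to0$ and $\alpha\to1/2$.*

**Proof.** Assume **DD**. By (2), each nonempty event $\{u\le\lambda\}$ or $\{u<\lambda\}$ has the form

$$E=\{f(j)\notin U\text{ for all }j\in T\},$$

with $U\subseteq X$ and $T\subseteq S$. Suppose that $\beta=\mathbb P(E)>0$. Since $\beta\le e^{-|T|\nu(U)}$, we have $|T|\nu(U)\le\ln(1/\beta)$.

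For each $j\in T$ with $f(j)\in U$, redraw $f(j)$ from $\nu$ conditioned on $X\setminus U$. The new act has the law of $f$ given $E$, and the mean absolute change in $\zeta$ is at most $|T|\nu(U)\,\delta/\tau$. Hence, for every $1$-Lipschitz function $\varphi$,

$$|\operatorname{Cov}(\varphi(\zeta),\mathbf 1_E)|\le\beta\ln(1/\beta)\,\delta/\tau\le\delta/\tau.$$

The bound $\delta/\tau$ is trivial for null events. By (13), it also holds with $\mathbf 1_{R>t}$ in place of $\mathbf 1_E$. So $R$ and $\zeta$ are independent under every limiting law, and (10) gives the result.

Under **CD**, each nonempty event $\{u>\lambda\}$ or $\{u\ge\lambda\}$ has the form $\{f(j)\in U\text{ for all }j\in T\}$, and the same argument applies. □

By contrast, neither restricted axiom is costly by itself.

**Proposition 3** *If either **RCD** or **RDD** is omitted from the axioms, the best attainable $\eta$ and $\alpha$ tend to $1$ as $\delta\to0$.*

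**Proof.** Fix $c\in(0,1)$, and rank acts by

$$v(f)=\begin{cases}\max f-2&\text{if }\max f\le c,\\ \min f+2&\text{if }\min f>c,\\ \sum_jp_j\min(f(j),c)&\text{otherwise.}\end{cases}$$

This function is nondecreasing, and strictly increasing on constants. Checking the cases $y\le c$ and $y>c$ gives $v(f\wedge y)=\min(v(f),v(y))$. So **Sav 1**, **WS 3** and **RCD** hold.

The third case has probability tending to one. By the bivariate central limit theorem, the limiting law is $H_{\rho^2}$, where $\rho$ is the correlation between $V$ and $\min(V,c)$. As $c\to1$, we have $\rho\to1$. Reversing the orders on consequences and on acts exchanges **RCD** and **RDD**, which gives the other case. □

For uniformly random acts, the best limiting performances are thus as follows.

| Axioms added to **Sav 1**, **WS 3**, **Sav 5** | Menu efficiency | Agreement |
|---|---|---|
| **RCD** alone, or **RDD** alone | $1$ | $1$ |
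| **RCD** and **RDD** | $\sqrt3/2$ | $5/6$ |
| **RCD** and **DD**, or **CD** and **RDD** | $0$ | $1/2$ |

## 7 CONCLUDING REMARKS

The analogy between the Sugeno integral and the expectation has an exact quantitative form. When comparing an act with a sure consequence, a qualitative agent uses only the event on which the act does better. On uniformly random problems this always secures three quarters of the available gain. For menus, the limiting loss comes from the conjunction of the two restricted dominance axioms, and the rest of the gain disappears when either is strengthened to its possibilistic form.

These conclusions concern averages over acts with independent consequences. Theorems 1 and 2 also rely on the uniform law, while Theorem 3 allows any law but is asymptotic. We do not know whether it has a counterpart for every finite state space. The natural question is whether, for uniformly random acts, the agreement of $u_p$ with expected utility is at least $5/6$ for every probability $p$.

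## References

[Bolaños, de Campos, & González 1989] M. J. Bolaños, L. M. de Campos, A. González. Convergence properties of the monotone expectation and its application to the extension of fuzzy measures. *Fuzzy Sets and Systems* 33, 201–212.

[Caragiannis, Procaccia, & Shah 2016] I. Caragiannis, A. D. Procaccia, N. Shah. Truthful univariate estimators. *Proc. ICML*.

[Cox 1957] D. R. Cox. Note on grouping. *Journal of the American Statistical Association* 52, 543–547.

[Dubois, Prade, & Sabbadin 1998] D. Dubois, H. Prade, R. Sabbadin. Qualitative decision theory with Sugeno integrals. *Proc. UAI*, 121–128. arXiv:1301.7372.

[Fargier & Sabbadin 2005] H. Fargier, R. Sabbadin. Qualitative decision under uncertainty: back to expected utility. *Artificial Intelligence* 164, 245–280.

[Grabisch & Raufaste 2008] M. Grabisch, E. Raufaste. An empirical study of statistical properties of the Choquet and Sugeno integrals. *IEEE Transactions on Fuzzy Systems* 16, 839–850.

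[Hoeffding 1956] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27, 713–721.

[Hurwitz 1902] A. Hurwitz. Über Abel's Verallgemeinerung der binomischen Formel. *Acta Mathematica* 26, 199–203.

[Jennings et al. 2021] A. B. Jennings, R. Laraki, C. Puppe, E. Varloot. New characterizations of strategy-proofness under single-peakedness. arXiv:2102.11686.

[Marichal 2008] J.-L. Marichal. Weighted lattice polynomials of independent random variables. *Discrete Applied Mathematics* 156, 685–694.

[Moulin 1980] H. Moulin. On strategy-proofness and single peakedness. *Public Choice* 35, 437–455.

[Savage 1954] L. J. Savage. *The Foundations of Statistics*. Wiley.

[Stigler 1973] S. M. Stigler. Laplace, Fisher, and the discovery of the concept of sufficiency. *Biometrika* 60, 439–445.

[Sugeno 1974] M. Sugeno. *Theory of Fuzzy Integrals and Its Applications*. PhD thesis, Tokyo Institute of Technology.

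[Tchen 1980] A. H. Tchen. Inequalities for distributions with given marginals. *Annals of Probability* 8, 814–827.
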